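\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error correction on four-node networks with limited feedback: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication against an adversary who controls $z$
links of a four-node zig-zag network. The network has $n\ge z$ upstream
links of capacity $a$, $m\ge z$ downstream links of capacity $c\le a$, and
one feedback link of capacity $b>0$. Yang, Ho and Huang gave the upper
bound $(n-z)a+(m-z)c+b$ and a strategy for attaining it under explicit
conditions on $b$. We give a short proof of their result. It uses one
Reed--Solomon code over the integers, and decodability follows by counting
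the roots of a polynomial. For $z=1$ their conditions must be supplemented
by $b\le c$, which we show to be necessary. The same proof determines the
capacity of these networks for every $b>0$.
\end{abstract}

\section{Introduction}
Network error correction began with the work of Yeung and
Cai~\cite{yeung,cai}. When all links have unit capacity, an adversary who
controls $z$ of them lowers the capacity by $2z$, and linear codes are
optimal. Kim, Ho, Effros and Avestimehr~\cite{kim} showed that with unequal
capacities the links that run backwards across a cut also matter. They
proved cut-set bounds, and attained them on four-node networks whose
feedback links are large enough.

Small feedback links were taken up in~\cite{ita} and then by Yang, Ho and
Huang~\cite{yhh}. The main result of~\cite{yhh} is an upper bound that
involves the feedback capacity, together with a family of four-node networks
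on which it is the capacity. The bound has a short proof, and nearly all the
work lies in attaining it. The strategy of~\cite{yhh} runs over many rounds
and changes its feedback as corrupted links are identified. Its analysis
distinguishes four categories of networks, four kinds of codeword rows, and
first attacks from later ones.

In this paper we attain the bound with a single transmission, in which no
node has to identify a corrupted link. The idea is that a node which can
guess the Euclidean distance between the true vector and a rival one can
separate the two with very few bits, even though it does not know the rival.
The feedback narrows each relevant distance down to a bounded number of
guesses. We recover the result of~\cite{yhh} in its whole range except when
$z=1$ and $b>c$, where it is false and we give the correct value
(Corollary~\ref{cor}). The argument does not need $b$ to be small, so it
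gives the capacity for all $n,m\ge z$, $a\ge c$ and $b>0$
(Theorem~\ref{main}).

Several ingredients come from earlier work. Returning parity checks to a
node that knows the message is the approach of~\cite{yhh}, and letting the
sink test the guesses of an intermediate node is in the spirit of
guess-and-forward~\cite{kim}. Integer codes with low-rate second-moment
checks are the polytope codes of Kosut, Tong and Tse~\cite{ktt}, and our
form of them is close to that of Fan, Kosut and Wagner~\cite{fkw}. Our use
of distances was suggested by the constructions of Behrend~\cite{behrend}
and of Alon, Moitra and Sudakov~\cite{ams}. Lemma~\ref{color} is the
folklore coloring of Euclidean space by small cubes; see~\cite{lr} for much
better colorings. No result from these papers is assumed below.

\section{Preliminaries}
A network is a directed acyclic graph with a source $s$ and a sink $u$. In a
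code of block length $\ell$, a link of capacity $r$ carries $r\ell$ bits,
that is, $r$ symbols of an alphabet of size $2^\ell$. Links transmit in
topological order. The adversary knows the code and the message, chooses at
most $z$ links for the whole block, and replaces their outputs at will.

\begin{definition}
A code \emph{corrects $z$ links} if no two distinct messages can produce the
same observation at the sink under such attacks. Its rate is
$\ell^{-1}\log_2$ of the number of messages. The \emph{capacity} is the
supremum of the rates of such codes.
\end{definition}

Split the nodes into a side containing $s$ and a side containing $u$. The
\emph{forward} links go from the first side to the second and form the cut
$Q$. The \emph{feedback} links go the other way. A link is \emph{upstream
of} another if a directed path leads from the former to the latter. It is
\emph{directly} upstream if some such path contains no further forward or
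feedback link.

\section{Upper bound}
For completeness we include the bound of~\cite[Theorem~1]{yhh}. The proof is
theirs in condensed form. The \emph{$x$-value} of a link is what it carries
when the message is $x$ and there are no errors.

\begin{theorem}\label{upper}
Let $Z_1,Z_2\subseteq Q$ be disjoint sets of at most $z$ links each, and put
$Q_0=Q\setminus(Z_1\cup Z_2)$. Let $W_i$ consist of the feedback links that
have a link of $Z_i$ directly upstream and are themselves upstream of a link
of $Q\setminus Z_i$. Suppose that, for $i=1,2$, no link of $Z_{3-i}$ is
directly upstream of a link of $W_i$. Then the capacity is at most the total
capacity of $Q_0\cup W_1\cup W_2$.
\end{theorem}

\begin{IEEEproof}
At any higher rate, two messages $x\ne x'$ have the same values on
$Q_0\cup W_1\cup W_2$. Send $x$ and force $Z_1$ to its $x'$-values. We show,
in topological order, that each $l\in Q\setminus Z_1$ keeps its $x$-value.
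It suffices that each feedback link $w$ upstream of $l$ does so. Now $w$ is
determined by the forward links directly upstream of it. If none of them is
in $Z_1$, they carry their $x$-values by induction. Otherwise $w\in W_1$, so
they lie in $Z_1\cup Q_0$ and carry their $x'$-values. Then $w$ carries its
$x'$-value, which equals its $x$-value.

Thus $Z_1$ shows $x'$, $Z_2$ shows $x$, and $Q_0$ shows the common values.
By symmetry the same outputs arise when $x'$ is sent and $Z_2$ is attacked.
The outputs on $Q$ determine what the sink observes, so the code fails.
\end{IEEEproof}

\section{The networks and the tight conditions}
The four-node network has nodes $s,A,B,u$. There are $n$ \emph{upstream
links} of capacity $a$ from $s$ to $A$, one feedback link of capacity $b$
from $A$ to $B$, and $m$ \emph{downstream links} of capacity $c$ from $B$ to
$u$. Any of these may be attacked. There are also reliable connections of
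unlimited capacity from $s$ to $B$ and from $A$ to $u$. We use the cut with
sides $\{s,B\}$ and $\{A,u\}$. All parameters are positive integers. Put
\[
P=na+mc,\quad \mu=\min\{m,2z\},\quad \nu=\min\{n,2z-2\},
\]
and let $\Delta$ be the largest of
\begin{align*}
\Delta_1&=(2z-\mu)a+\mu c, & \Delta_4&=za+zc-b,\\
\Delta_2&=\nu a+(2z-2-\nu)c, & \Delta_5&=za,\\
\Delta_3&=(z-1)a+zc.
\end{align*}

\begin{theorem}\label{main}
If $n,m\ge z$, $a\ge c$ and $b>0$, the capacity of the four-node network is
$P-\Delta$.
\end{theorem}

The bounds called $SB1$, $SB2$, $SB3$ in~\cite{yhh} are $P-\Delta_1$,
$P-\Delta_2$, $P-\Delta_3$, and the bound to be attained there is
\[
UB=P-\Delta_4=(n-z)a+(m-z)c+b.
\]
That paper assumes $a>c$, $a>b$ and one of four \emph{tight conditions}.
These are the four forms that
\begin{equation}\label{tight}
b<\min\{(\mu-z)(a-c),\ 2c-(\nu-z)(a-c)\}
\end{equation}
takes according to the values of $\mu$ and $\nu$.

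\begin{corollary}\label{cor}
Assume $n\ge z$, $a>c$, $a>b>0$ and \eqref{tight}. If $z\ge2$, or if $z=1$
and $b\le c$, the capacity is $UB$. If $z=1$ and $b>c$, it is
$(n-1)a+mc<UB$.
\end{corollary}

\begin{IEEEproof}
Condition \eqref{tight} forces $m>z$ and says that
$\Delta_4>\Delta_1,\Delta_2$, while $a>b$ says that $\Delta_4>\Delta_3$.
Finally $\Delta_4-\Delta_5=zc-b$. If $z\ge2$ then $\nu\ge z$, so
\eqref{tight} gives $b<2c\le zc$. Now apply Theorem~\ref{main}.
\end{IEEEproof}

The last case does occur. For $z=1$, $n=m=2$ and $(a,b,c)=(4,2,1)$ the tight
conditions hold and $UB=7$. Yet an adversary who blanks one upstream link
leaves a cut of capacity $6$.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{main}]
Apply Theorem~\ref{upper} with $z$ upstream links as $Z_1$ and $z$
downstream links as $Z_2$. Then $W_1$ is the feedback link and $W_2$ is
empty, which gives $P-\Delta_4$. Only this bound is needed when the capacity
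is $UB$. The other four are instances of bounds in~\cite{kim}, and we recall
the attacks.

For $\Delta_5$, hold $z$ upstream links at zero. For $\Delta_2$, hold the
feedback link at zero, so that the inputs of the forward links depend only
on the message. At a rate above $P-\Delta_2$, two messages agree outside a
set of $\nu$ upstream and $2z-2-\nu$ downstream links. Altering $z-1$ of
these links for each message makes the two indistinguishable.

For $\Delta_1$ and $\Delta_3$, let $Z_2$ consist of $z$ downstream links.
For $\Delta_1$, let $Z_1$ consist of $2z-\mu$ upstream links and $\mu-z$
further downstream links. For $\Delta_3$, let it consist of $z-1$ upstream
links. At a rate above the bound, some $x\ne x'$ have the same values on
$Q\setminus(Z_1\cup Z_2)$. Send $x$ and force $Z_1$ to its $x'$-values; for
$\Delta_3$, also force the feedback link to its $x$-value. Either $B$
receives the $x$-value of the feedback, or $Z_1\cup Z_2$ contains all
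downstream links. In both cases $Q\setminus Z_2$ shows its $x'$-values, so
the same observation arises from $x'$ and an attack on $Z_2$.
\end{IEEEproof}

\section{Encoding}
It remains to approach the rate $K=P-\Delta$, and we may assume $K>0$. A
code of block length $\ell$ for capacities $(za,zb,zc)$ is a code of block
length $z\ell$ for $(a,b,c)$, so we may also assume that $z$ divides $b$.
Put
\[
\beta=\min\{b/z,\ c,\ a-c\}.
\]
Since $\Delta_1\ge 2zc$, we have
\begin{equation}\label{beta}
z(a+c-\beta)=\max\{\Delta_4,\Delta_5,2zc\}\le\Delta .
\end{equation}

Call the integers $1,\dots,P$ \emph{points}, and distribute them among the
forward links, $a$ to each upstream link and $c$ to each downstream link. On
each upstream link, \emph{mark} $\beta$ of the points.

Let $N$ be large. A message is a polynomial with vector coefficients,
\[
f(X)=\sum_{k=0}^{K-1}f_kX^k,\qquad f_k\in\{0,\dots,2^N-1\}^N .
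\]
There are $2^{KN^2}$ messages. All arithmetic is over the reals. At each
point $p$, the vector $f(p)$ lies in $\{0,\dots,M-1\}^N$, where
$M=KP^K2^N$.

The source gives $f$ to $B$. Every forward link carries the vectors $f(p)$
for its points $p$. Node $A$ receives a vector $y_p\in\{0,\dots,M-1\}^N$ for
each upstream point $p$, and passes all of them to the sink. Here and below,
a node that receives a malformed string replaces it by a fixed well-formed
one.

\section{Error signaling}
\subsection{A coloring}
For $\rho>0$, give $x\in\mathbb R^N$ the color
\[
\chi_\rho(x)=\Bigl(\bigl\lfloor x_t\sqrt{N/\rho}\,\bigr\rfloor
\bmod (N+1)\Bigr)_{t=1}^{N}.
\]

\begin{lemma}\label{color}
If $\|x-x'\|^2=\rho$, then $\chi_\rho(x)\ne\chi_\rho(x')$.
\end{lemma}

\begin{IEEEproof}
After rescaling, $\rho=N$. Some coordinate then satisfies
$1\le|x_t-x'_t|\le\sqrt N$. The integer parts of $x_t$ and $x'_t$ differ by
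at least $1$ and by less than $N+1$.
\end{IEEEproof}

\subsection{The signals}
On the feedback link, node $A$ sends the inner products
$G_{pq}=\ip{y_p}{y_q}$ for all upstream points $p,q$, and the parity checks
\[
h_k=\sum_{q\text{ marked}}q^k y_q,\qquad 0\le k<z\beta .
\]

Node $B$ computes $\Gamma_{pq}=\ip{f(p)}{f(q)}$ for all points $p,q$. Using
$G$ and $h$ as it receives them, it makes two kinds of \emph{guesses}.
\begin{enumerate}
\item[(G1)] For each upstream point $p$ and each set $S$ of $K$ points, it
finds the real polynomial $\varphi$ of degree less than $K$ with
\[
\varphi(q)=\begin{cases}
G_{pq}, & q\in S\text{ upstream},\\
\Gamma_{pq}, & q\in S\text{ downstream},
\end{cases}
\]
and guesses $2\Gamma_{pp}-2\varphi(p)$.
\item[(G2)] For each set $S$ of $z\beta$ marked points, it finds the unique
solution $(e_q)_{q\in S}$ of the Vandermonde system
\[
\sum_{q\in S}q^ke_q=h_k-\sum_{q\text{ marked}}q^kf(q),\quad 0\le k<z\beta,
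\]
and guesses $\|e_p\|^2$ for each $p\in S$.
\end{enumerate}
Let $R$ be the set of guesses that are integers in $[1,NM^2]$. The
\emph{report} of $B$ consists of $\Gamma$, $R$, and the colors
$\chi_\rho(f(p))$ for all $\rho\in R$ and all points $p$. Node $B$ appends
the report to every downstream link.

\subsection{The rate}
The network is fixed and $N\to\infty$. Each vector $f(p)$ or $h_k$ has
entries of size $O(2^N)$, and so takes $N^2+O(N)$ bits. A link of capacity
$r$ carries at most $r$ such vectors, because $z\beta\le b$. There are
$O(1)$ guesses, so everything else amounts to $O(1)$ integers of $O(N)$ bits
and $O(1)$ colors of $O(N\log N)$ bits. Hence a block length
$\ell=N^2+O(N\log N)$ suffices, and the rate $KN^2/\ell$ tends to $K$.

\section{Decoding}
The sink outputs a message that is consistent with its observation. The next
lemma shows that there is only one, and so completes the proof of
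Theorem~\ref{main}.

\begin{lemma}
Suppose that message $f$ with attacked set $Z$ and message $g$ with attacked
set $Z'$ give the same observation, where $|Z|,|Z'|\le z$. Then $f=g$.
\end{lemma}

\begin{IEEEproof}
Call a point $p$ \emph{bad} if $f(p)\ne g(p)$. It suffices to show that at
most $\Delta$ points are bad, for then $f-g$ has at least $K$ roots and
degree less than $K$. Every bad point lies on a link of $Z\cup Z'$.

If $Z\cup Z'$ contains all downstream links, then $m\le 2z$ and it contains
at most $2z-m$ upstream links, so at most $\Delta_1$ points are bad. If the
feedback link lies in both $Z$ and $Z'$, then $Z\cup Z'$ contains at most
$2z-2$ forward links, of which at most $\nu$ are upstream, so at most
$\Delta_2$ points are bad.

We may therefore assume that some downstream link is intact in both
transmissions, and that the feedback link is intact in at least one. The two
transmissions then have the same report, as well as the same vectors $y_p$.
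For a bad point $p$, the number $\|f(p)-g(p)\|^2$ is an integer in
$[1,NM^2]$, and by Lemma~\ref{color} it cannot belong to $R$. So:
\begin{quote}
$(*)$ If $B$ guesses $\|f(p)-g(p)\|^2$ in either transmission, then $p$ is
not bad.
\end{quote}

Let $U$ and $U'$ be the sets of upstream links in $Z$ and $Z'$, and let $D$
be the set of downstream links in $Z\cup Z'$. Put $i=|U|$ and $j=|U'|$. By
symmetry assume $i\le j$. From $|D|\le 2z-i-j$, the choice of $\beta$, and
\eqref{beta},
\begin{align}
&j(a-\beta)+i\beta+|D|c\nonumber\\
&\qquad\le 2zc+j(a-c-\beta)-i(c-\beta)\nonumber\\
&\qquad\le z(a+c-\beta)\le\Delta.\label{count}
\end{align}

\emph{Step 1: no point $p$ on $U\setminus U'$ is bad.}
The links of $U\cup D$ have $ia+|D|c$ points. This is at most $\Delta$, by
\eqref{count} and $i\le j$, so there is a set $S$ of $K$ points on the other
links. Consider
\[
\varphi(X)=\ip{g(p)}{f(X)},
\]
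a polynomial of degree less than $K$. We have $g(p)=y_p$. For upstream
$q\in S$ we have $f(q)=y_q$, so $\varphi(q)=G_{pq}$. For downstream $q\in S$
we have $f(q)=g(q)$, so $\varphi(q)=\Gamma_{pq}$. Thus $B$ finds $\varphi$
in (G1) in a transmission with intact feedback. Since
$\|f(p)\|^2=\|g(p)\|^2=\Gamma_{pp}$, its guess is
\[
2\Gamma_{pp}-2\ip{g(p)}{f(p)}=\|f(p)-g(p)\|^2,
\]
and $(*)$ applies.

\emph{Step 2: counting the remaining points.}
All bad points now lie on $U'\cup D$. If $Z'$ contains the feedback link,
then $j\le z-1$ and $|D|\le 2z-1-j$. The number of bad points is then at
most $ja+|D|c\le\Delta_3$.

Otherwise $B$ receives the true checks $h_k$ when $g$ is sent. The errors
$y_q-g(q)$ vanish at upstream points outside $U'$. As $j\le z\le n$, some
set $S$ of $z\beta$ marked points contains all the marked points of $U'$.
For this $S$, the solution in (G2) is $e_q=y_q-g(q)$. At a marked point $p$
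on $U'\setminus U$ we have $y_p=f(p)$. So $B$ guesses $\|f(p)-g(p)\|^2$, and
$p$ is not bad by $(*)$. This leaves at most $j(a-\beta)$ unmarked upstream
points, $i\beta$ marked points and $|D|c$ downstream points. By
\eqref{count}, their total is at most $\Delta$.
\end{IEEEproof}

\end{document}
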